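# Inapproximability of Conflict Resolution in Causal Discovery from Multiple Interventions over Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal constraints estimated from different experiments can contradict each other, and an algorithm that combines them must decide which to keep. Algorithm COmbINE of Triantafillou and Tsamardinos makes this decision on a list of adjacency and (non-)collider literals. We determine how much of the list a polynomial-time method can guarantee to keep, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On $n$ variables, an empty or a complete graph always satisfies a fraction $1/(3n)$ of the literals. We prove that for no $\varepsilon>0$ can a fraction $n^{-1+\varepsilon}$ be guaranteed, even when some causal model satisfies all but a vanishing fraction. If only adjacency literals count, one half can be attained on consistent inputs and on observational inputs, and we prove that this is optimal in both cases. The bound for consistent inputs holds even if every experiment measures every variable and all independence information is exact. These are worst-case results, for polynomially many data sets and graphs of unrestricted density.

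## 1. Introduction

Constraint-based methods can combine studies that measure different variables under different manipulations. They summarize each study by constraints on the causal structure and look for a structure that meets all of them. Statistical tests make errors, so there is often no such structure, and some constraints have to be dropped.

COmbINE (Triantafillou and Tsamardinos, 2014) learns a partial ancestral graph from each data set. It lists the adjacencies, non-adjacencies, colliders and non-colliders of these graphs as literals, and selects a non-conflicting part of the list. Its authors tried to select a largest part with a MaxSAT solver. The solver timed out on most problems with ten variables and on all larger ones, and they recommend a greedy strategy instead. One could still hope for an efficient method that keeps nearly as many literals as possible, at least when errors are rare.

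We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, *no polynomial-time method has a substantially better guarantee than choosing between empty and complete graphs*. The table gives fractions of literals satisfied. Here $n$ is the number of variables and $\varepsilon>0$ is an arbitrarily small constant.

| Data sets | Literals counted | Some model attains | Hard to exceed | Attained efficiently |
|---|---|---|---|---|
| overlapping, manipulated | all | $1-n^{-1+\varepsilon}$ | $n^{-1+\varepsilon}$ | $1/(3n)$ |
| consistent, manipulated, fully measured | adjacency | $1$ | $1/2+\varepsilon$ | $1/2$ |
| overlapping, observational | adjacency | $1-\varepsilon$ | $1/2+\varepsilon$ | $1/2$ |

The three bounds share one idea. A causal graph on $n$ variables holds only $O(n^2)$ bits. We encrypt the outcome of each experiment in its design, that is, in the choice of manipulated or latent variables. There are too many keys for one graph to hold. A solution of an NP-hard problem points to a small set of keys that decrypts every outcome, and a graph holding these keys performs the decryption through its inducing paths. If there is no solution, the outcomes look random to every graph.

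Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the simple strategies, the constructions and the main theorem. Section 5 states what remains open. The longer proofs are in Appendix A.

## 2. Related Work

Several algorithms search for the structures that fit overlapping data sets, either observational (Tillman et al., 2008; Nair et al., 2024) or experimental (Hyttinen et al., 2013). Conflicts have been handled by pooling tests (Tillman and Spirtes, 2011), by processing constraints in order of reliability (Claassen and Heskes, 2012; Triantafillou and Tsamardinos, 2014), and by exact optimization (Hyttinen et al., 2014).

A second group of results concerns complexity. Chickering et al. (2004) prove that finding an optimal Bayesian network is NP-hard even with an independence oracle. Peña (2011) proves hardness for finding a smallest consensus of several networks. Dasgupta (1999) shows that the likelihood of the best polytree is hard to approximate within some constant. For ancestral graphs, Wang and Zhou (2026) prove that completely orienting a partial ancestral graph is NP-hard given one arrowhead of background knowledge. None of these results bounds the fraction of constraints that an efficient algorithm can satisfy.

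Our technique comes from learning theory. Hirahara (2022) proves that learning short programs is NP-hard. He masks shares of a secret with random tables and argues that a short program can know only a few tables; see also Goldberg and Kabanets (2025). We take this plan from him, together with the hybrid argument of Nisan and Wigderson (1994). Masks formed by adding entries of a large random table go back to bounded-storage cryptography (Maurer, 1992; Aumann et al., 2002).

Hirahara's theorem does not apply directly, because the size of a causal model is fixed by its variables. The intended model must use, up to logarithmic factors, all the storage that a competing graph has. For the first bound it must also decrypt $n^{1-\varepsilon}$ bits at once. The construction that achieves this, and its translation into causal constraints, are the new parts of the proof. We know of no earlier approximation threshold for conflict resolution in constraint-based causal discovery.

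## 3. Mixed Causal Models and Conflict Resolution

### 3.1 Semi-Markov causal models and their marginals

A **semi-Markov causal model** (SMCM) is a graph with directed and bi-directed edges and no directed cycle. A pair of variables may carry one edge of each kind. There are thus at most $6^{\binom n2}\le e^{n^2}$ SMCMs on $n$ given variables. Manipulating a set $\mathbf I$ turns $\mathcal S$ into $\mathcal S^{\mathbf I}$, in which every edge with an arrowhead at a member of $\mathbf I$ is deleted.

An interior vertex of a path is a **collider** if both incident edges have an arrowhead at it. A path is **inducing** with respect to a set $\mathbf L$ of latent variables if its interior non-colliders are in $\mathbf L$ and each collider is an ancestor of an endpoint.

The **marginal maximal ancestral graph** (MAG) joins two variables outside $\mathbf L$ when such a path connects them. The edge between $X$ and $Y$ has a tail at $X$ if $X$ is an ancestor of $Y$, and an arrowhead otherwise. A **partial ancestral graph** (PAG) represents a class of MAGs with the same $m$-separations. The marginal MAG can be computed in polynomial time, and so can its PAG, by the rules of Zhang (2008).

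**Theorem 1** (Richardson and Spirtes, 2002, Theorems 4.2 and 4.18). *Let $\mathcal S$ be an SMCM over $\mathbf O$, let $X,Y\in\mathbf O$, and let $\mathbf L\subseteq\mathbf O\setminus\{X,Y\}$.*

*(a) The marginal MAG has the same $m$-separations among $\mathbf O\setminus\mathbf L$ as $\mathcal S$. It joins $X$ and $Y$ if and only if no subset of $\mathbf O\setminus(\mathbf L\cup\{X,Y\})$ $m$-separates them.*

*(b) There is an undirected graph $\Gamma$ on $\mathbf O$, depending on $\mathcal S,X,Y$ but not on $\mathbf L$, such that the marginal MAG joins $X$ and $Y$ if and only if $\Gamma$ has a path between them with all interior vertices in $\mathbf L$.*

The cited statements concern ancestral graphs. They apply to $\mathcal S$ through its MAG over $\mathbf O$ (Triantafillou and Tsamardinos, 2014, Section 3.3). In (b), $\Gamma$ is the augmented graph of the ancestors of $X$ and $Y$ in that MAG.

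**Lemma 2.** *If $X\in\mathbf I$ is adjacent to $Y$ in a marginal MAG of $\mathcal S^{\mathbf I}$, then $X$ is an ancestor of $Y$ in $\mathcal S^{\mathbf I}$. In particular, $Y\notin\mathbf I$.*

**Proof.** An inducing path must leave $X$ by a directed edge. Either the whole path is directed, or its first collider is a proper descendant of $X$. By acyclicity that collider is not an ancestor of $X$, so it is an ancestor of $Y$. ∎

### 3.2 Literals and conflicts

An **instance** consists of $N$ data sets $(\mathbf O_i,\mathbf I_i,\mathcal P_i)$ over $\mathbf O=\bigcup_i\mathbf O_i$, where $|\mathbf O|=n$. The variables in $\mathbf O_i$ are measured, those in $\mathbf I_i\subseteq\mathbf O_i$ are manipulated, and $\mathcal P_i$ is a PAG over $\mathbf O_i$. We write $\mathcal M_i(\mathcal S)$ for the marginal MAG of $\mathcal S^{\mathbf I_i}$ over $\mathbf O_i$.

We require that each $\mathcal P_i$ represents $\mathcal M_i(\mathcal S)$ for some $\mathcal S$, so that conflicts arise only between data sets. The instance is **consistent** if one $\mathcal S$ works for all $i$. It is **observational** if every $\mathbf I_i$ is empty.

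Each data set contributes two kinds of literals, as in COmbINE.

- There is an **adjacency literal** for each pair in $\mathbf O_i$. It is positive if the pair is adjacent in $\mathcal P_i$ and negative otherwise. $\mathcal S$ satisfies it if $\mathcal M_i(\mathcal S)$ agrees with $\mathcal P_i$ on the adjacency of the pair.
- There is a **triple literal** for each unshielded triple of $\mathcal P_i$, that is, each path $\langle X,Y,Z\rangle$ with $X$ and $Z$ non-adjacent. $\mathcal S$ satisfies it if the triple is unshielded in $\mathcal M_i(\mathcal S)$ and has the same collider status there.

COmbINE also has a triple literal for the last triple of a discriminating path. We count these too, but their meaning will not matter. A triple and its reversal contribute at most one literal per data set.

**Definition 3** (Conflict resolution). Let $\mathrm{val}(\mathcal S)$ be the fraction of all literals that $\mathcal S$ satisfies, and let $\mathrm{adj}(\mathcal S)$ be the fraction of adjacency literals that it satisfies. Conflict resolution is the problem of maximizing $\mathrm{val}$, or $\mathrm{adj}$, over the SMCMs on $\mathbf O$.

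Maximizing $\mathrm{val}$ is the objective of COmbINE's MaxSAT strategy with no limit on path length. It is the equal-weights case of the weighted strategy.

## 4. The Limits of Efficient Conflict Resolution

### 4.1 What empty and complete graphs achieve

**Proposition 4.** *In polynomial time one can find:*

*(a) for every instance, an SMCM with $\mathrm{adj}\ge1/3$ and $\mathrm{val}\ge1/(3n)$;*

*(b) for every consistent or observational instance, an SMCM with $\mathrm{adj}\ge1/2$.*

**Proof.** (a) The empty graph satisfies all negative adjacency literals. By Lemma 2, a positive literal involves at most one manipulated variable. So, given a complete directed acyclic graph (DAG) and its reversal, the edge in question survives the manipulation in at least one of them. One of these three graphs therefore has $\mathrm{adj}\ge1/3$. A data set on $k$ variables has $\binom k2$ adjacency literals and at most $(k-2)\binom k2$ triple literals, so $\mathrm{val}\ge\mathrm{adj}/n$.

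(b) Write $X\prec Y$ if, for some $i$, the variable $X$ is in $\mathbf I_i$ and is adjacent to $Y$ in $\mathcal P_i$. This relation is empty for an observational instance. For a consistent instance it is acyclic, by Lemma 2. A complete DAG extending $\prec$ satisfies all positive literals. Take the better of this DAG and the empty graph. ∎

### 4.2 Hiding outcomes in the design of an experiment

A **label cover** problem consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge. A labeling $\lambda$ of the vertices satisfies $e=(u,v)$ if $(\lambda(u),\lambda(v))\in\pi_e$. The value of the problem is the largest fraction of edges satisfied by a labeling.

**Theorem 5** (Dinur and Steurer, 2014, Corollary 1.4, building on Moshkovitz and Raz, 2010). *For every constant $c>0$, it is NP-hard to decide whether a label cover problem of size $q$, with alphabet size at most $q$, has value $1$ or value at most $(\log q)^{-c}$.*

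Since $c$ is arbitrary, a polynomial increase in $q$ is harmless. In particular, edge weights can be rounded and replaced by parallel edges. We may therefore assume that $q$ is a power of two, $|\Sigma|=q$, $|E|\le q$, and no vertex is isolated. We call the problem **positive** if its value is $1$ and **negative** if its value is at most $(\log q)^{-20}$. Problems of bounded size can be solved directly, so we take $q$ sufficiently large throughout. The symbol $\log$ denotes the logarithm to base two.

The next definition describes a computation that an SMCM can imitate.

**Definition 6** (Frame, setting, wiring). A **frame** of width $w$ and size $\nu$ is a set $V$ of $\nu$ nodes, partitioned into stages $V_1,\dots,V_m$. Stage $k$ has $w$ sources $s_{k,1},\dots,s_{k,w}$ and a sink $\tau_k$, all distinct. A **setting** is a set $A\subseteq V$ containing all sources and sinks. A **wiring** is a DAG on $V$ whose edges carry signs in $\mathbb F_2$, with no edge between different stages and no edge out of a sink.

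Suppose that every non-sink node of $A$ has exactly one child in $A$. Each $x\in A$ then has a unique directed path within $A$ to its sink. Let $\sigma_A(x)$ be the sum of the signs on this path. In this case we say that the wiring **maps** $A$ to the vector $\beta\in\mathbb F_2^w$ given by
$$\beta_j=\sum_{k=1}^m\sigma_A(s_{k,j}).$$

**Lemma 7.** *Fix $\eta\in(0,1)$. From a label cover problem one can compute, in deterministic polynomial time, a frame with $\nu\ge q$ and $w\ge\nu^{1-\eta}$. One can then compute, in randomized polynomial time, an efficient sampler for a distribution $\mathcal D$ on pairs $(A,\beta)$. Here $A$ is a setting, $\beta$ is uniform on $\mathbb F_2^w$, and the following hold.*

*(i) If the problem is positive, a single wiring maps $A$ to $\beta$ for every pair in the support of $\mathcal D$.*

*(ii) Suppose the problem is negative. Let $\mathcal T$ be a family of at most $\exp(\nu^2\log^5\nu)$ functions $h(A,\beta)$ with values in $[0,1]$, fixed before the sampler is generated. With probability at least $0.9$, every $h\in\mathcal T$ satisfies*
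$$\big|\mathbb E\,h(A,\beta)-\mathbb E\,h(A,\beta')\big|\le 1/w,$$
*where $(A,\beta)\sim\mathcal D$ and $\beta'$ is uniform and independent of $A$.*

**Proof.** See Appendix A. ∎

### 4.3 Conversion to data sets

We give three constructions. Each defines $n$ variables from the frame, draws $N=n^5$ independent pairs $(A,\beta)$ from $\mathcal D$, and turns each pair into a data set. Constructions I and III also add one observational data set that measures all variables and reports the complete PAG. This extra data set has only adjacency literals.

**Construction I (all literals).** The variables are:

- $(x,b)$, for $x\in V$ and $b\in\mathbb F_2$;
- $C(j,k,a,b)$, for $j\in[w]$, $k\in[m]$ and $a,b\in\mathbb F_2$;
- $Y_1,\dots,Y_w$;
- two blocks $\mathbf X$ and $\mathbf Z$, each of $\kappa=\nu\lceil\log\nu\rceil$ variables.

Since $wm\le\nu$, we have $n\le2\kappa+7\nu\le3\kappa$.

Given $(A,\beta)$, draw a size uniformly from $\{0,\dots,w\}$, and then a uniform subset $J_0\subseteq[w]$ of that size. Put $J=J_0\cup\{j:\beta_j=1\}$. The variables $Y_j$ with $j\notin J$ are latent, and the variables $(x,b)$ with $x\notin A$ are manipulated.

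The reported PAG is that of the following DAG. Each of $\mathbf X$, $\mathbf Z$ and $\{Y_j:\beta_j=1\}$ is a clique. Each $Y_j$ with $\beta_j=1$ is a parent of all of $\mathbf X\cup\mathbf Z$. There are no other edges.

This DAG has no unshielded collider, so its PAG has no arrowheads and no discriminating paths. The triple literals are exactly the non-colliders $\langle X,Y_j,Z\rangle$ with $X\in\mathbf X$, $Z\in\mathbf Z$ and $\beta_j=1$.

**Construction II (consistent inputs).** Let $u=\lceil\log\nu\rceil$ and $\mathbf W=V\times\mathbb F_2\times[u]$. The variables are $\mathbf W$ and $u$ groups $\mathbf X_1,\dots,\mathbf X_u$, each of size $\nu u$. Let $\mathbf X$ be the union of the groups.

Let $\mathcal B$ consist of a fixed complete DAG on $\mathbf W$ and all directed edges from $\mathbf W$ to $\mathbf X$. Obtain $\mathcal S_0$ from $\mathcal B$ by adding all bi-directed edges within each group. Obtain $\mathcal S_1$ from $\mathcal B$ by adding all bi-directed edges within $\mathbf X$.

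Given $(A,\beta)$, all variables are measured, and the variables $(x,b,c)$ with $x\notin A$ are manipulated. The reported PAG is that of $\mathcal S_{\beta_1}$ under this manipulation.

**Construction III (observational inputs).** Keep $u$ and $\mathbf W$. Add a variable $C_{PQ}$ for each pair $\{P,Q\}\subseteq\mathbf W$, and $u$ groups $\mathbf X_1,\dots,\mathbf X_u$, each of size $|\mathbf W|^2$.

Given $(A,\beta)$, nothing is manipulated, and the variables $(x,b,c)$ with $x\in A$ are latent. The reported PAG is complete if $\beta_1=1$ and empty if $\beta_1=0$.

**Lemma 8.** *With probability at least $2/3$, Construction I has the following property. For a positive problem, some SMCM has $\mathrm{val}\ge1-36/w$. For a negative problem, every SMCM has $\mathrm{val}\le52/w$.*

**Lemma 9.** *For a positive problem, Construction II is consistent. For a negative problem, with probability at least $2/3$, every SMCM has $\mathrm{adj}\le1/2+O(1/\log n)$.*

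**Lemma 10.** *For a positive problem, some DAG has $\mathrm{adj}\ge1-O(1/\log n)$ in Construction III. For a negative problem, with probability at least $2/3$, every SMCM has $\mathrm{adj}\le1/2+O(1/\log n)$.*

**Proofs.** See Appendix A. ∎

### 4.4 The approximation thresholds

**Theorem 11.** *Fix $\varepsilon\in(0,1/4)$. Each of the following distinctions is NP-hard under randomized polynomial-time reductions.*

*(a) Given an instance, distinguish the case that some SMCM has $\mathrm{val}>1-n^{-1+\varepsilon}$ from the case that every SMCM has $\mathrm{val}<n^{-1+\varepsilon}$.*

*(b) Given an instance in which every data set measures every variable, distinguish the case that it is consistent from the case that every SMCM has $\mathrm{adj}<1/2+\varepsilon$.*

*(c) Given an observational instance, distinguish the case that some DAG has $\mathrm{adj}>1-\varepsilon$ from the case that every SMCM has $\mathrm{adj}<1/2+\varepsilon$.*

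*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm reaches $\mathrm{val}\ge n^{-1+\varepsilon}$ on all instances of the first kind in (a). Nor does one reach $\mathrm{adj}\ge1/2+\varepsilon$ on all instances of the first kind in (b), or on all those in (c).*

**Proof.** Start from Theorem 5 and apply Lemma 7 with $\eta=\varepsilon/2$. All three constructions take polynomial time. In Construction I we have $n=O(\nu\log\nu)$ and $w\ge\nu^{1-\varepsilon/2}$, so $52/w<n^{-1+\varepsilon}$. Parts (a), (b) and (c) now follow from Lemmas 8, 9 and 10.

On these instances the relevant score of a proposed SMCM can be computed in polynomial time. An algorithm that reached the stated score would therefore distinguish positive from negative problems. ∎

Proposition 4 matches (a) up to a factor $O(n^\varepsilon)$, and it matches (b) and (c) up to the additive $\varepsilon$.

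COmbINE restricts its search to SMCMs compatible with an initial search graph. The lower bounds survive this restriction, which cannot raise any score. In Constructions I and III the search graph is complete and unoriented, because of the extra data set and the absence of arrowheads. On a consistent instance it admits every SMCM that fits all the data sets.

## 5. Conclusions and Future Work

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the MaxSAT objective of COmbINE can be approximated in polynomial time within a factor $3n$, but not within $n^{1-\varepsilon}$. For adjacencies on consistent or observational inputs, the threshold is exactly one half. Part (b) of Theorem 11 shows that perfect independence tests do not remove the difficulty. A better worst-case guarantee needs either more than polynomial time or a restriction on the inputs.

Our hard instances use many data sets, dense graphs, long inducing paths, and a growing number of manipulated or latent variables. They do not cover the sparse networks on which COmbINE was evaluated, and the thresholds for such networks are not settled here. The time bound also excludes strategies with unrestricted SAT calls, such as COmbINE's greedy one.

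Two further questions remain. We do not know whether the bound $n^{-1+\varepsilon}$ holds for exactly consistent inputs. For adjacencies on arbitrary instances with manipulations, our results place the best approximation ratio between $1/3$ and $1/2$.

## Appendix A.

We first record a Johnson-type bound. It is a form of the approximate list-decoding property of the XOR code (compare Impagliazzo et al., 2009).

**Lemma 12.** *Let $\Omega$ be a finite set, let $\varphi:\Omega^t\to[-1,1]$, and let $\gamma>0$ satisfy $2^{-t}\le\gamma^2/2$. For a uniformly random $\chi:\Omega\to\{\pm1\}$,*
$$\Pr_\chi\Big[\,\big|\mathbb E_{z\in\Omega^t}\,\varphi(z)\chi(z_1)\cdots\chi(z_t)\big|\ge\gamma\Big]\le4\gamma^{-2}e^{-|\Omega|/8}.$$

**Proof.** Inner products below are averages. Call $\chi$ good if the event holds. Take a maximal collection $\chi_1,\dots,\chi_k$ of good functions whose pairwise inner products are at most $1/2$ in absolute value. For suitable signs, Cauchy–Schwarz gives
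$$k^2\gamma^2\le\Big\langle\varphi,\sum_i\pm\chi_i^{\otimes t}\Big\rangle^2\le k+k^22^{-t}\le k+k^2\gamma^2/2 .$$
So $k\le2\gamma^{-2}$. By maximality, every good $\chi$ has $|\langle\chi,\chi_i\rangle|>1/2$ for some $i$. For each $i$ this has probability at most $2e^{-|\Omega|/8}$, by Hoeffding's inequality. ∎

### Proof of Lemma 7

**Parameters and tables.** Let $r=\lceil5/\eta\rceil$ and $w=q^r$. Define the set of **indices** $G=\Sigma\times\Sigma\times[w]$. Its size is a power of two, say $2^d$, and we fix an identification of $G$ with $\mathbb F_2^d$. The set of **rows** is $R=G\times[q^2]$. Put
$$\rho=|R|=q^{r+4},\qquad t=5\log\rho,\qquad\gamma=\rho^{-2}.$$
Then $2^{-t}\le\gamma^2/2$.

Each vertex $v$ of the label cover graph owns a set $K_v$ of $\deg(v)\lceil\rho/|E|\rceil$ **columns**. These sets are disjoint and contain at most $4\rho$ columns in total. Let $\Omega_v=R\times K_v$, so that
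$$|\Omega_v|\ge\deg(v)\,\rho^2/|E|\ge\rho^2/q.\tag{1}$$
For each $v$ and each $a\in\Sigma$, draw an independent uniform **table** $T_{v,a}:\Omega_v\to\mathbb F_2$. The tables are the only randomness used to generate the sampler.

**Drawing a sample.** A **probe** at $v$ consists of three independent uniform choices: a shift $\alpha\in G$, a function $o:G\to[q^2]$, and a column $c\in K_v$. Under this probe, an index $g$ addresses the cell
$$\big((g+\alpha,\;o(g+\alpha)),\;c\big)\in\Omega_v.$$

A sample consists of $t$ independent rounds. Round $\ell$ draws a uniform edge $e_\ell=(v_{\ell,0},v_{\ell,1})$ and a uniform secret $x_\ell\in\mathbb F_2^w$. For each side $i\in\{0,1\}$ it also draws $t$ independent probes at $v_{\ell,i}$.

Let $g=(a_0,a_1,j)$ be an index. The **pad** $P(\ell,i,g)$ is the sum of the entries of $T_{v_{\ell,i},a_i}$ in the $t$ cells that $g$ addresses under the probes of side $(\ell,i)$. The **cipher** is
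$$y_\ell(g)=\begin{cases}x_{\ell,j}+P(\ell,0,g)+P(\ell,1,g)&\text{if }(a_0,a_1)\in\pi_{e_\ell},\\0&\text{otherwise.}\end{cases}$$
Set $\beta=\sum_\ell x_\ell$, which is uniform.

**The frame and the setting.** Each round has one stage for each of its $2t$ probes and one stage for its cipher. Every stage of round $\ell$ has its sources, its sink, and selector nodes $(e,j)\in E\times[w]$. The selectors with $e=e_\ell$ belong to $A$. The remaining nodes are as follows.

- The stage of a probe $(\alpha,o,c)$ has shifter nodes $(k,g,b)\in[d]\times G\times\mathbb F_2$, a node for each row, and a node for each column. The setting contains the shifter nodes with $b=\alpha_k$, the rows $(g,o(g))$ for $g\in G$, and the column $c$.
- The cipher stage has nodes $(g,b)\in G\times\mathbb F_2$. The setting contains those with $b=y_\ell(g)$.

Thus $A$ is a function of the edges, probes and ciphers alone. There are at most $3t^2$ stages, each with at most $6\rho$ nodes. Hence
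$$\rho\le\nu\le18t^2\rho\le q^{r+5},$$
and $w\ge\nu^{1-\eta}$.

**Part (i).** Let $\lambda$ satisfy every edge. For $e=(v,v')$, put $g(e,j)=(\lambda(v),\lambda(v'),j)$. Let $\mathbf 1_k$ be the $k$th unit vector of $\mathbb F_2^d$. In every stage, source $j$ points to all selectors $(e,j)$. A probe stage has these further edges:

- from $(e,j)$ to both nodes $(1,g(e,j),b)$;
- from $(k,g,b)$ to both nodes $(k+1,g+b\mathbf 1_k,b')$, for $k<d$;
- from $(d,g,b)$ to all rows with first coordinate $g+b\mathbf 1_d$;
- from every row to every column $c$, with sign equal to the corresponding entry of $T_{v,\lambda(v)}$, where $v$ owns $c$;
- from every column to the sink.

In a cipher stage, $(e,j)$ points to both nodes $(g(e,j),b)$, and $(g,b)$ points to the sink with sign $b$. All other signs are zero.

Every non-sink node of $A$ has exactly one child in $A$. Fix $\ell$ and $j$, and let $g=g(e_\ell,j)$. In a probe stage, the path from source $j$ passes through the row and column that $g$ addresses. In the cipher stage it collects $y_\ell(g)$. So round $\ell$ contributes
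$$P(\ell,0,g)+P(\ell,1,g)+y_\ell(g)=x_{\ell,j},$$
because $\lambda$ satisfies $e_\ell$. Summing over the rounds gives $\beta_j$.

**Part (ii).** Fix $h\in\mathcal T$ and let
$$F=h(A,\beta)-\mathbb E_{\beta'}h(A,\beta')\in[-1,1].$$
We must show that $|\mathbb E F|\le1/w$. Regard $F$ as a function of the edges, secrets, probes and pads. This function does not depend on the tables, which enter only through the values of the pads.

*Step 1: replacing one pad.* Suppose that a set of pads, determined by the edges, has been replaced by fresh uniform bits. We study the effect of replacing one more pad $P(\ell,i,g)$, where $g=(a_0,a_1,j)$. Condition on the edges, the secrets, the fresh bits already used, and the probes of all sides other than $(\ell,i)$. Write $v=v_{\ell,i}$ and $a=a_i$.

Generate the remaining probes $(\alpha_p,o_p,c_p)$, $p\in[t]$, in two phases. First draw uniform functions $o'_p:G\to[q^2]$, and condition on them too. Then draw $\alpha_p$, $c_p$ and a uniform $k_p\in[q^2]$. Let $o_p$ equal $o'_p$, except that $o_p(g+\alpha_p)=k_p$.

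These probes have the correct distribution. The cells $z_p=((g+\alpha_p,k_p),c_p)$ addressed by $g$ are independent and uniform in $\Omega_v$, and they determine the probes. So $F$ becomes a function $f(z,b)$ of $z\in\Omega_v^t$ and the value $b$ of the current pad. Put $\varphi(z)=(f(z,0)-f(z,1))/2$. Replacing the pad changes the conditional expectation of $F$, in absolute value, by
$$\Big|\mathbb E_z\,\varphi(z)\,(-1)^{T_{v,a}(z_1)+\dots+T_{v,a}(z_t)}\Big|.\tag{2}$$

Under probe $p$, an index $g'\ne g$ addresses the row $(g'+\alpha_p,\,o'_p(g'+\alpha_p))$. Whatever $z$ is, this row belongs to the fixed set
$$R'=\{(g'',o'_p(g'')):g''\in G,\ p\in[t]\}.$$
Therefore $\varphi$ is determined by $h$ and the following description.

1. The position $(\ell,i,g)$, everything conditioned on, the list of replaced pads, and the values of the pads of the other sides. This takes $O(t^2|G|\log q)\le\rho$ bits.
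2. The entries of the $q$ tables of $v$ in the rows $R'$. This takes at most $q\,t|G||K_v|=t|\Omega_v|/q$ bits.

By (1), the description has at most $|\Omega_v|/100$ bits. Let $\Phi_v$ contain the functions $\varphi$ given by all possible descriptions, whether or not they agree with the actual tables. Then $|\Phi_v|\le2^{|\Omega_v|/100}$, and $\Phi_v$ does not depend on the tables.

*Step 2: few tables are exposed.* Call $T_{v,a}$ **exposed** if (2) is at least $\gamma$ for some $\varphi\in\Phi_v$. This event depends only on $T_{v,a}$, so these events are independent across tables. By Lemma 12, each has probability at most
$$2^{|\Omega_v|/100}\cdot4\rho^4e^{-|\Omega_v|/8}\le e^{-|\Omega_v|/10}.$$

Let $\Lambda_v$ be the set of labels $a$ for which $T_{v,a}$ is exposed, and put $U=\sum_v|\Lambda_v||\Omega_v|$. There are at most $2q^2$ tables, so by (1),
$$\mathbb E\,e^{U/20}\le\prod_{v,a}\big(1+e^{-|\Omega_v|/20}\big)\le2.$$
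Apply Markov's inequality and a union bound over $\mathcal T$. With probability at least $0.9$, every $h\in\mathcal T$ has
$$U\le20\ln(20|\mathcal T|)=O(\rho^2\log^9q).$$
Fix tables for which this holds.

*Step 3: few edges are covered.* Call $e=(v,v')$ **covered** if $\pi_e$ meets $\Lambda_v\times\Lambda_{v'}$. By (1), the average of $|\Lambda_v|+|\Lambda_{v'}|$ over the edges is at most $U/\rho^2\le\Delta$, for some $\Delta=\Theta(\log^9q)$. So at most a quarter of the edges have $|\Lambda_v|+|\Lambda_{v'}|>4\Delta$.

Suppose that more than half of the edges are covered. Then at least a quarter are covered and have $|\Lambda_v||\Lambda_{v'}|\le4\Delta^2$. Give each vertex an independent uniform label from $\Lambda_v$, or any label if $\Lambda_v$ is empty. The expected fraction of satisfied edges is at least
$$1/(16\Delta^2)>(\log q)^{-20}.$$
This is impossible for a negative problem. Hence at most half of the edges are covered.

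*Step 4: conclusion.* Go through the $2t|G|$ pad positions in order. Replace a pad by a fresh bit whenever its table is not exposed. Which pads are replaced depends only on the edges drawn. By Step 1, each position changes $\mathbb EF$ by at most $\gamma$.

In the final experiment, condition on the edges and suppose that some $e_\ell$ is not covered. Every cipher bit of round $\ell$ that involves $x_\ell$ then contains a fresh bit used nowhere else. Thus $x_\ell$ is independent of $A$ and the other secrets taken together. So $\beta$ is uniform given $A$, and $F$ has mean zero.

All $t$ edges are covered with probability at most $2^{-t}$. In the original experiment, therefore,
$$|\mathbb EF|\le2t|G|\gamma+2^{-t}\le1/w.\qquad∎$$

### A sampling estimate

The remaining proofs use the following consequence of Hoeffding's inequality and a union bound.

$(\ast)$ *Fix at most $e^{n^2}$ functions of one random draw, with values in $[0,1]$. With probability $1-o(1)$, all their averages over $N=n^5$ independent draws are within $1/n$ of their expectations.*

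### Proof of Lemma 8

The vector $\beta$ is uniform. So with probability $1-o(1)$ the instance has at least $N\kappa^2w/4$ triple literals. It has at most $Nn^2\le9N\kappa^2$ adjacency literals.

**Positive case.** It suffices to satisfy every triple literal, since the fraction of literals lost is then at most $36/w$. Take the wiring of Lemma 7(i), and give $\mathcal S$ the following edges. Free indices range over all values, with $X\in\mathbf X$ and $Z\in\mathbf Z$.

1. $(x,b)\to(y,b+\delta)$ for each wiring edge $x\to y$ of sign $\delta$, and $(\tau_k,0)\to X$.
2. $C(j,k,a,b)\to(s_{k,j},b)$.
3. $Y_j\to C(j,1,0,b)$, and $C(j,k,a,b)\leftrightarrow C(j,k+1,a+b,b')$ for $k<m$.
4. $C(j,m,a,b)\leftrightarrow X$ whenever $a+b=1$.
5. $Y_j\to Z$.

There is no directed cycle. Fix a data set and work in its manipulated graph.

From $(s_{k,j},b)$, the surviving directed edges follow the path of $s_{k,j}$ in $A$ and lead to $(\tau_k,\,b+\sigma_A(s_{k,j}))$. So $C(j,k,a,b)$ is an ancestor of a given $X\in\mathbf X$ exactly when $b=\sigma_A(s_{k,j})$. Call it *active* in this case. No variable $C(\cdot)$ is an ancestor of a member of $\mathbf Z$.

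A *bridge* for $j$ is a path $Y_j\to C\leftrightarrow\dots\leftrightarrow C\leftrightarrow X$ whose interior consists of active variables $C(j,\cdot)$. The bi-directed edges among these active variables form two disjoint paths. The two are distinguished by the value of $a+\sum_{k'<k}\sigma_A(s_{k',j})$. The variable $Y_j$ is attached only to the path with value zero, and the last variable of that path has $a+b=\beta_j$. Hence a bridge from $Y_j$ to a given $X$ exists if and only if $\beta_j=1$.

A bridge is an inducing path. If $\beta_j=1$, then $Y_j$ is measured, is adjacent in the MAG to every $X$ and every $Z$, and is an ancestor of every $Z$. It remains to show that $X$ and $Z$ are not adjacent.

Suppose there is an inducing path from $Z$ to $X$. Members of the two blocks are measured and childless, so they cannot be interior vertices. The path starts with $Z\leftarrow Y_j$ for some $j$. Here $Y_j$ is a non-collider, so it is latent, and therefore $\beta_j=0$.

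The next vertex is some $C(j,1,0,b)$. Every $C(j,\cdot)$ on the path is measured, so it is a collider and is active. The only edges with an arrowhead at it come from $Y_j$, from another $C(j,\cdot)$, or from $\mathbf X$. The path from $Y_j$ onward is thus a bridge, which contradicts $\beta_j=0$.

**Negative case.** Fix any $\mathcal S$, a setting $A$, and variables $X\in\mathbf X$ and $Z\in\mathbf Z$. For $J\subseteq[w]$, let $f(J)=1$ if, under the manipulation given by $A$, some set avoiding $\{Y_j:j\notin J\}$ $m$-separates $X$ and $Z$. Otherwise let $f(J)=0$. This function is increasing. Call $j\in J$ *pivotal* if $f(J)=1$ and $f(J\setminus\{j\})=0$.

If $\mathcal S$ satisfies the literal of $\langle X,Y_j,Z\rangle$, then $j$ is pivotal. Indeed, $X$ and $Z$ are non-adjacent in the MAG, so $f(J)=1$. The triple itself $m$-connects them in the MAG given every set that omits $Y_j$. So $f(J\setminus\{j\})=0$ by Theorem 1(a).

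Suppose first that $\beta$ is uniform and independent of $A$. The set $J_0$ can equivalently be drawn by choosing $\theta$ uniformly from $[0,1]$ and including each index independently with probability $\theta$. So $J$ includes each index independently with probability $p=(1+\theta)/2$, where $p$ is uniform on $[1/2,1]$.

Let $\mu(p)=\Pr_p[f(J)=1]$. Differentiating one coordinate at a time gives the Margulis–Russo formula (Russo, 1981):
$$\mu'(p)=\sum_j\Pr\nolimits_p\big[f(J\cup\{j\})\neq f(J\setminus\{j\})\big].$$
The expected number of pivotal indices is therefore at most $2\int_{1/2}^1\mu'(p)\,dp\le2$.

Now let $h_{\mathcal S}(A,\beta)$ be the expectation over $J_0$ of the fraction of the $\kappa^2w$ triples $(X,j,Z)$ in which $j$ is pivotal. We have shown that $\mathbb E\,h_{\mathcal S}(A,\beta')\le2/w$. These functions depend only on the frame and on $\mathcal S$, and there are at most $e^{n^2}\le\exp(\nu^2\log^5\nu)$ of them.

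By Lemma 7(ii) and $(\ast)$, with probability at least $0.9-o(1)$, every $\mathcal S$ has an average pivotal fraction of at most $3/w+1/n\le4/w$. It then satisfies at most $4N\kappa^2$ triple literals, and
$$\mathrm{val}(\mathcal S)\le\frac{4N\kappa^2+9N\kappa^2}{N\kappa^2w/4}=\frac{52}{w}.\qquad∎$$

### Proof of Lemma 9

**Positive case.** Extend the wiring of Lemma 7(i) by edges $\tau_k\to s_{k+1,1}$ of sign zero, for $k<m$. Obtain $\mathcal S$ from $\mathcal B$ by adding:

1. $(x,b,c)\leftrightarrow(y,b+\delta,c)$ for each edge $x\to y$ of sign $\delta$ in the extended wiring;
2. $(\tau_m,1,c)\leftrightarrow(\tau_m,1,c')$ for all $c\ne c'$;
3. $X\leftrightarrow(s_{1,1},0,c)$ for all $c$ and all $X\in\mathbf X_c$.

We show that in each data set $\mathcal S$ and $\mathcal S_{\beta_1}$ have the same MAG. Their directed edges agree, so it suffices to compare adjacencies.

A pair with a member in $\mathbf W$ is joined by a directed edge of $\mathcal B$. If the head of that edge is not manipulated, the pair is adjacent in both MAGs. If the head is manipulated, the pair is non-adjacent in both, by Lemma 2 and acyclicity.

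Now take two members of $\mathbf X$. Nothing is latent, members of $\mathbf X$ are childless, and every member of $\mathbf W$ is a parent of both endpoints. The inducing paths between the two are therefore exactly the bi-directed paths with interior in $\mathbf W$. In $\mathcal S_{\beta_1}$, these are just the single edges.

In $\mathcal S$, a bi-directed edge within $\mathbf W$ survives exactly when both of its frame nodes are in $A$. The extended wiring, restricted to $A$, is a tree directed toward $\tau_m$. Let $\bar\sigma(x)$ be the sum of the signs from $x$ to $\tau_m$, so that $\bar\sigma(s_{1,1})=\beta_1$.

For each $c$, the edges of type 1 split the unmanipulated variables $(x,b,c)$ into two components, according to the value of $b+\bar\sigma(x)$. The variable $(s_{1,1},0,c)$ lies in the component of $(\tau_m,\beta_1,c)$. Members of different groups are thus adjacent exactly when $\beta_1=1$. Members of the same group are always adjacent, through edges of type 3. This agrees with $\mathcal S_{\beta_1}$.

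**Negative case.** Call a pair of variables *crossing* if they lie in different groups. All but a fraction $O(1/u)=O(1/\log n)$ of the pairs are crossing.

Let $h_{\mathcal S}(A,\beta)$ be the fraction of crossing pairs whose literal $\mathcal S$ satisfies. The MAG of $\mathcal S$ depends only on $A$, and the literals of crossing pairs depend only on $\beta_1$. Hence $\mathbb E\,h_{\mathcal S}(A,\beta')=1/2$.

Since $n=O(\nu\log^2\nu)$, there are at most $e^{n^2}\le\exp(\nu^2\log^5\nu)$ such functions. By Lemma 7(ii) and $(\ast)$, with probability at least $0.9-o(1)$, all their averages are at most $1/2+1/w+1/n$. The remaining pairs add $O(1/\log n)$. ∎

### Proof of Lemma 10

As above, the crossing pairs of the $N$ sampled data sets account for all but a fraction $O(1/\log n)$ of the adjacency literals.

**Positive case.** Build a DAG as follows. For each edge $P\leftrightarrow Q$ of type 1 or 2 in the proof of Lemma 9, add $P\to C_{PQ}\leftarrow Q$. Add an edge from every $C_{PQ}$ to every member of every group. Add $(s_{1,1},0,c)\to X$ for all $c$ and all $X\in\mathbf X_c$.

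Consider an inducing path between $X\in\mathbf X_c$ and $X'\in\mathbf X_{c'}$, where $c\ne c'$. Group members are measured and childless, so none is an interior vertex. Each $C_{PQ}$ on the path is measured, so it is a collider. The path therefore has the form
$$X\leftarrow(s_{1,1},0,c)\to C\leftarrow\cdots\to C\leftarrow(s_{1,1},0,c')\to X'.$$
A path of this form is inducing exactly when its members of $\mathbf W$ are latent, that is, when their frame nodes are in $A$. These paths correspond to the surviving bi-directed paths in the proof of Lemma 9. One exists if and only if $\beta_1=1$. So the DAG satisfies the literal of every crossing pair in every sampled data set.

**Negative case.** For each undirected graph $\Gamma$ on $\mathbf W$ and two additional terminals, define $f_\Gamma(A)\in\{0,1\}$. It equals one if the terminals are joined by a path whose interior lies in $A\times\mathbb F_2\times[u]$. Only members of $\mathbf W$ are ever latent. So by Theorem 1(b), for every SMCM and every crossing pair, the adjacency of that pair is given by some $f_\Gamma$.

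Let $h_\Gamma(A,\beta)$ be the indicator of $f_\Gamma(A)=\beta_1$. Then $\mathbb E\,h_\Gamma(A,\beta')=1/2$. There are at most $2^{(2\nu u+2)^2}$ graphs $\Gamma$, which is less than both $\exp(\nu^2\log^5\nu)$ and $e^{n^2}$.

By Lemma 7(ii) and $(\ast)$, with probability at least $0.9-o(1)$, every $h_\Gamma$ has average at most $1/2+1/w+1/n$. Averaging over the crossing pairs completes the proof. ∎

## References

Y. Aumann, Y. Z. Ding and M. O. Rabin. Everlasting security in the bounded storage model. *IEEE Transactions on Information Theory*, 48(6), 2002.

D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 2004.

T. Claassen and T. Heskes. A Bayesian approach to constraint based causal inference. *UAI*, 2012.

S. Dasgupta. Learning polytrees. *UAI*, 1999.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

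H. Goldberg and V. Kabanets. Witness encryption and NP-hardness of learning. *CCC*, 2025.

S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022. ECCC TR22-119.

A. Hyttinen, P. O. Hoyer, F. Eberhardt and M. Järvisalo. Discovering cyclic causal models with latent variables: A general SAT-based procedure. *UAI*, 2013.

A. Hyttinen, F. Eberhardt and M. Järvisalo. Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*, 2014.

R. Impagliazzo, R. Jaiswal and V. Kabanets. Approximate list-decoding of direct product codes and uniform hardness amplification. *SIAM Journal on Computing*, 39(2), 2009.

U. M. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 5(1), 1992.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

P. Nair, P. Bhandari, M. Abavisani, S. Plis and D. Danks. ION-C: Integration of overlapping networks via constraints. arXiv:2411.04243, 2024.

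N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

J. M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42, 2011.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4), 2002.

L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 1981.

R. E. Tillman, D. Danks and C. Glymour. Integrating locally learned causal structures with overlapping variables. *NIPS*, 2008.

R. E. Tillman and P. Spirtes. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. *AISTATS*, 2011.

S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. arXiv:1403.2150, 2014.

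T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17), 2008.
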